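\documentclass[journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\reg}{\textsc{Regret}}

\begin{document}

\title{A Corrected and Simpler Regret Analysis of Path and DNN Partition Learning for Collaborative Edge Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Collaborative edge inference splits a deep neural network (DNN) among the nodes of a network path. Huang, Zhang and Xu modeled the choice of the path and the split as an adversarial group linear bandit with switching costs. Their main theorem states that the algorithm B-EXPUCB has reward regret $O(T^{3/4}\sqrt{\log T})$ and switching cost $O(T^{1/3})$. We show that this theorem is false, so it cannot be proved as stated. With the stated parameters the regret is $\Omega(T^{11/12}/\sqrt{\log T})$ on an instance without noise or attacks. Moreover, by a known lower bound, no algorithm guarantees the claimed expected regret with so few switches. We then give a short, self-contained proof of a corrected theorem for the same algorithm with different parameters. It recovers the claimed reward regret and total regret with probability $1-\delta$. In expectation, it attains the optimal trade-off between the exponents of regret and switching cost, and it lowers the total regret to $O(T^{2/3}\log T)$.
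\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\IEEEPARstart{M}{obile} devices often cannot run a DNN fast enough on their own. They can instead hand consecutive layers to relays and servers along a path. When the speeds of the nodes and links are unknown, paths may be attacked, and changing path is costly, the device faces a bandit problem on two levels. It must select a path, and it must select a layer assignment on that path.

Huang, Zhang and Xu~\cite{hzx} proposed B-EXPUCB for this problem. It selects a path by EXP3 once every $B$ rounds, with learning rate $\eta$ and exploration rate $\beta$, and selects assignments by LinUCB. Their Theorem~1 takes
\begin{equation}\label{tuning}
\beta=T^{-1/4}\sqrt{\log T},\quad \eta=T^{1/6},\quad B=T^{2/3},
\end{equation}
and asserts that, with probability at least $1-\delta$, the switching cost $S_T$ and the expected reward regret $R_T$ satisfy
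\begin{equation}\label{claim}
S_T=O(T^{1/3}),\qquad R_T=O(T^{3/4}\sqrt{\log T}).
\end{equation}
The total regret would then be $O(T^{3/4}\sqrt{\log T})$.

Three difficulties arise in revisiting this result. \textbf{First}, a learning rate that grows with $T$ commits the algorithm to the first path it draws for a long time. \textbf{Second}, $T^{1/3}$ path decisions are too few to give regret of order $T^{3/4}$, whatever the learning rate. \textbf{Third}, the two levels interact, because the importance weights of EXP3 magnify the mistakes of LinUCB. The first two difficulties make \eqref{claim} false. The third is what a corrected proof has to handle.

In this paper we disprove the stated theorem and give a simple proof of a corrected one. The contributions are as follows.
\begin{itemize}
\item We give an elementary counterexample to \eqref{claim} under \eqref{tuning}. It applies whether the claim is read in expectation or with high probability. We also show that no algorithm guarantees both bounds on $S_T$ and $R_T$.
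\item We recover the claimed reward regret and total regret for every $\delta\in(0,1)$, changing only $\eta$ and $B$. The bound $S_T=O(T^{1/3})$ is given up.
\item We show that, in expectation, either half of \eqref{claim} can be kept with the best possible exponent in the other half. Table~\ref{tab} lists the resulting bounds.
\item We simplify the analysis. The group level reduces to one scalar inequality, and one application of Cauchy--Schwarz joins the two levels. The proof of the upper bound imports no result on bandits.
\end{itemize}

\begin{table*}[t]
\centering
\caption{Comparison of Regret Bounds for B-EXPUCB}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
 & $\beta$ & $\eta$ & $B$ & switching cost & reward regret\\ \hline
Claimed in \cite{hzx} & $T^{-1/4}\sqrt{\log T}$ & $T^{1/6}$ & $T^{2/3}$ & $O(T^{1/3})$ & $O(T^{3/4}\sqrt{\log T})$, false\\ \hline
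Proposition~\ref{counter} & $T^{-1/4}\sqrt{\log T}$ & $T^{1/6}$ & $T^{2/3}$ & $O(T^{1/3})$ & $\Omega(T^{11/12}/\sqrt{\log T})$\\ \hline
Theorem~\ref{main}(a) & $T^{-1/4}\sqrt{\log T}$ & $\beta/G$ & $T^{1/4}$ & $O(T^{3/4})$ & $O(T^{3/4}\sqrt{\log T})$, probability $1-\delta$\\ \hline
Theorem~\ref{main}(b) & $T^{-1/6}$ & $\beta/G$ & $T^{2/3}$ & $O(T^{1/3})$ & $O(T^{5/6})$, expected\\ \hline
Theorem~\ref{main}(b) & $T^{-1/4}$ & $\beta/G$ & $T^{1/2}$ & $O(T^{1/2})$ & $O(T^{3/4})$, expected\\ \hline
Theorem~\ref{main}(b) & $T^{-1/3}$ & $\beta/G$ & $T^{1/3}$ & $O(T^{2/3})$ & $O(T^{2/3}\log T)$, expected\\ \hline
\end{tabular}
\end{table*}

\section{Related Work}
\textbf{Collaborative Edge Inference}. Splitting a DNN between a device and a server has been studied offline~\cite{kang} and online~\cite{zcx}. Adversarial group linear bandits and the unblocked algorithm EXPUCB were introduced in~\cite{expucb}. Multi-hop paths, switching costs and B-EXPUCB were added in~\cite{hzx}. The model and the algorithm below are taken from that paper. Its structural results on layer assignment are not affected by our findings.

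\textbf{Multi-armed Bandits}. EXP3, its potential argument and the choice $\eta=\beta/G$ are due to Auer et al.~\cite{auer}. Our Lemma~\ref{group} is a shortened form of that argument. For LinUCB~\cite{li}, bounding the sum of squared regrets goes back to Dani et al.~\cite{dani}. Our Lemma~\ref{arm} is not new. Its proof is that of Abbasi-Yadkori et al.~\cite{aps}, based on the method of mixtures~\cite{pena}, and we include it in full.

Blocking as a way to limit switches was analyzed by Arora et al.~\cite{adt}. Dekel et al.~\cite{ddkp} showed that it is optimal up to logarithmic factors, and Altschuler and Talwar~\cite{at} refined this for switching budgets. For a fixed number of arms and unit switching costs, Gan~\cite{gan} recently obtained the exact order $(T/\log T)^{2/3}$.

Another line of work runs one bandit algorithm on top of several others. Agarwal et al.~\cite{corral} noted that EXP3 with uniform exploration turns base regret $\sqrt T$ into $T^{2/3}$. Pacchiano et al.~\cite{pacchiano} proved this rate for EXP3.P with i.i.d.\ contexts and smoothed base algorithms. Our analysis covers arbitrary fixed sequences of attacks and arm sets, and it leaves LinUCB unchanged.

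\section{System Model}
\subsection{Problem Formulation}
There are $T\ge2$ rounds and $G\ge2$ groups, one for each path. Group $g$ has an unknown parameter $\theta_g\in\mathbb R^d$. In round $t$ it offers a finite set $\mathcal X^t_g\subset\mathbb R^d$ of arms, one for each layer assignment. All parameters and arms have Euclidean norm at most $1$. Shorter vectors are padded with zeros, and $d\ge3$ because a path has at least two nodes and a link.

Let $a^t(g)=0$ if group $g$ is attacked in round $t$, and $a^t(g)=1$ otherwise. The learner selects $g^t$ and $x^t\in\mathcal X^t_{g^t}$ and observes
\[
r^t=a^t(g^t)\big(\langle\theta_{g^t},x^t\rangle+\nu^t\big).
\]
The noise is $\sigma$-sub-Gaussian for some $\sigma>0$. That is, with $\mathcal H^{t-1}$ the history,
\begin{equation}\label{noise}
\E[e^{\zeta\nu^t}\mid g^t,x^t,\mathcal H^{t-1}]\le e^{\zeta^2\sigma^2/2}\quad\text{for all }\zeta\in\mathbb R.
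\end{equation}
In particular, its conditional mean is $0$ and its conditional variance is at most $\sigma^2$.

The attacks and arm sets are fixed in advance. Sequences drawn at random in advance are covered by conditioning on them. Section~\ref{limits} explains why adaptive attacks must be excluded.

\textbf{Optimal Benchmark}. Let $\xi^t_g$ maximize $\langle\theta_g,x\rangle$ over $\mathcal X^t_g$, and let $\gamma$ maximize $\sum_t a^t(g)\langle\theta_g,\xi^t_g\rangle$ over the groups. The benchmark reward in round $t$ is
\[
m^t=a^t(\gamma)\langle\theta_\gamma,\xi^t_\gamma\rangle\in[-1,1].
\]

\textbf{Regret}. The realized and the expected reward regret are
\[
\widehat R_T=\sum_{t=1}^T(m^t-r^t),\qquad R_T=\E\widehat R_T.
\]
Each switch costs $\tau>0$, so $S_T=\tau\sum_t\one\{g^t\ne g^{t-1}\}$. The total regret is $\reg(T)=R_T+S_T$. Since $R_T$ is not random, we state probability bounds for $\widehat R_T$. Implied constants may depend on $G,d,\sigma,\tau$ and on the regularizer $\lambda$ introduced below.

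\textbf{Blocks}. For an integer $1\le B\le T$, we divide the rounds into $N=\lceil T/B\rceil\le2T/B$ consecutive blocks $B_1,\dots,B_N$. All have length $B$, except that the last may be shorter.

\section{Structural Results of Regret and Switching}\label{limits}
We first determine which guarantees are possible. The instances we use have no noise and one arm per group. Such a group can pay any constant in $(0,1/4)$ when it is not attacked: take $x=\frac12(1,1,1,1)$ and $\theta=\frac12(1,-c,-c,-c)$ with $0<c<1/3$. This is the normalized deadline-minus-delay form of~\cite{hzx}. Fix $\mu=1/10$. In this section there are two groups, and both pay $\mu$.

The first result applies the standard coin-tossing lower bound to blocks.

\begin{proposition}\label{blocks}
If a learner changes group only between blocks, then some attack sequence gives $R_T\ge\mu\sqrt{BT/24}$.
\end{proposition}
\begin{proof}
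Let independent uniform signs $\varepsilon_n$ decide which of the two groups is attacked throughout block $n$, and put $U=\sum_n\varepsilon_n|B_n|$. The learner earns $\mu T/2$ in expectation, and the better group earns $\mu(T+|U|)/2$. We have $\E U^2\ge T^2/N\ge BT/2$ and $\E U^4\le3(\E U^2)^2$. H\"older's inequality gives
\[
\E|U|\ge(\E U^2)^{3/2}/(\E U^4)^{1/2}\ge\sqrt{BT/6}.
\]
Some choice of signs makes $R_T$ at least its average $\mu\E|U|/2$.
\end{proof}

Thus $B=T^{2/3}$ forces regret $\Omega(T^{5/6})$ for all $\beta$ and $\eta$. In particular, replacing $\eta=T^{1/6}$ by $T^{-1/6}$ does not rescue \eqref{claim}.

The second result covers all learners. It uses the following consequence of~\cite[Theorem~4]{ddkp}. Suppose an algorithm for the two-armed bandit with oblivious losses in $[0,1]$ guarantees $O(T^s)$ switches and expected regret $O(T^\rho)$, where $\rho<1$. Then $2\rho+s\ge2$. We use this fact nowhere else.

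\begin{proposition}\label{tradeoff}
If a learner guarantees $S_T=O(T^s)$ and $R_T=O(T^\rho)$ for all attack sequences, where $\rho<1$, then $2\rho+s\ge2$.
\end{proposition}
\begin{proof}
Given losses $\ell^t(g)\in[0,1]$, play the learner's group $g^t$. Report reward $0$ with probability $\ell^t(g^t)$ and $\mu$ otherwise. This is equivalent to drawing all attacks independently in advance, with $\E a^t(g)=1-\ell^t(g)$. The expected regret on the losses is
\[
\max_g\E\sum_t\big(a^t(g)-a^t(g^t)\big)\le\E R_T/\mu=O(T^\rho),
\]
where the last expectation is over the attacks. The switches are the learner's, so the cited result applies.
\end{proof}

Since $2\cdot\frac34+\frac13<2$, no learner guarantees \eqref{claim}.

Finally, consider the adaptive adversary from the simulations of~\cite{hzx}, which attacks the group played in the previous round. A blocked learner then earns at most $\mu N$, while one of the two groups is unattacked in at least $T/2$ rounds. The regret is at least $\mu(T/2-N)$, which is linear in $T$ when $B\ge3$.

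\section{Learning Under Incomplete Information}
We now recall the algorithm, show how it fails under \eqref{tuning}, and state the corrected bound.

\subsection{B-EXPUCB Algorithm}
The parameters are $B$, $\beta\in(0,1)$, $\eta>0$, $\lambda\ge1$ and $\delta\in(0,1)$. We write $\|x\|_V^2=x^\top Vx$.

\textbf{Group Selection}: Each group has a score, initially $H_0(g)=0$. Throughout block $n$ the learner uses one group $g_n$, drawn from
\[
P_n(g)=(1-\beta)\frac{e^{\eta H_{n-1}(g)}}{W_{n-1}}+\frac\beta G,\quad W_n=\sum_g e^{\eta H_n(g)}.
\]

\textbf{Arm Selection}: With $g=g^t$, the learner plays
\begin{equation}\label{ucb}
x^t\in\arg\max_{x\in\mathcal X^t_g}\Big(\langle\hat\theta^{t-1}_g,x\rangle+\alpha_t\|x\|_{(V^{t-1}_g)^{-1}}\Big),
\end{equation}
where $\alpha_t=\sqrt\lambda+\sigma\sqrt{d\log((1+t/\lambda)/\delta)}$.

\textbf{Variable Update}: After block $n$, the scores become
\[
H_n(g)=H_{n-1}(g)+\frac{\one\{g_n=g\}}{P_n(g)}Y_n,\quad Y_n=\frac1B\sum_{t\in B_n}r^t.
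\]
The regression variables are $V^t_g=\lambda I_d+\sum_j x^j(x^j)^\top$ and $\hat\theta^t_g=(V^t_g)^{-1}\sum_j r^jx^j$. As in the analysis of~\cite{hzx}, these sums run over the rounds $j\le t$ in which $g$ was played and not attacked. (That paper takes these to be the rounds with positive reward.)

\begin{proposition}\label{counter}
Suppose there are no attacks and no noise, group $1$ pays $2\mu$, and every other group pays $\mu$. Run B-EXPUCB with \eqref{tuning}, rounding $B$ up. For each $\epsilon\in(0,1)$ and all large $T$, with probability at least $(1-1/G)(1-\epsilon)$,
\[
\widehat R_T\ge\frac{\epsilon\mu}{2}\cdot\frac{T^{11/12}}{\sqrt{\log T}}.
\]
Moreover, $R_T=\Omega(T^{11/12}/\sqrt{\log T})$.
\end{proposition}
\begin{proof}
With probability $1-1/G$, the first group drawn is some $g\ne1$. While only $g$ has been played, its score is at least $\mu$ and all other scores are $0$. The next draw then differs from $g$ with probability at most $\beta+Ge^{-\eta\mu}$, which is at most $2\beta$ for large $T$.

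Put $k=\lceil\epsilon/(2\beta)\rceil$, so that $kB\le T$ for large $T$. The learner stays with $g$ for $k$ blocks with conditional probability at least $1-2\beta(k-1)\ge1-\epsilon$. It then loses $\mu kB\ge\epsilon\mu B/(2\beta)$. No round has negative regret, so both claims follow.
\end{proof}

For any $\delta<1$, this probability exceeds $\delta$ for suitable $G$ and $\epsilon$. Hence \eqref{claim} fails under both readings.

Two steps in the proof in~\cite{hzx} account for the discrepancy. That proof applies $e^z\le1+z+z^2$, quoted for $z\le1$, to $z=\eta Y_n/P_n(g_n)$. In the instance above, this $z$ is at least $\mu T^{1/6}$. The proof also loses a factor $B$ when it multiplies through by $(1-\beta)B/\eta$, so its term $\eta GT/B$ should be $\eta GT$.

\subsection{Regret Analysis}
From now on $\eta=\beta/G$. For $t\in B_n$, define
\begin{gather*}
I^t=\frac{\one\{g_n=\gamma\}}{P_n(\gamma)},\qquad u_n=\frac{\eta}{P_n(g_n)}\in(0,1),\\
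\Delta^t=\one\{g^t=\gamma\}\,a^t(\gamma)\langle\theta_\gamma,\xi^t_\gamma-x^t\rangle\in[0,2].
\end{gather*}
We need one lemma for each level of the algorithm. The proofs are in the appendix.

\begin{lemma}\label{group}
Let $Z=B\sum_n u_ne^{|Y_n|}$. On every sample path,
\[
(1-\beta)\sum_t I^tr^t\le\sum_t r^t+\frac{B\log G}{\eta}+Z.
\]
If all rewards lie in $[0,1]$, the term $Z$ can be omitted.
\end{lemma}

For rewards in $[0,1]$, uniform exploration thus absorbs the usual second-order term of EXP3. We keep $Z$ only to cover the signed and unbounded rewards that the model allows.

\begin{lemma}\label{arm}
Let $K=8d\alpha_T^2\log(1+T/\lambda)$. With probability at least $1-\delta^{d/2}$, we have $\sum_t(\Delta^t)^2\le K$.
\end{lemma}

The two lemmas give the corrected theorem.

\begin{theorem}\label{main}
Run B-EXPUCB with $\eta=\beta/G$.

(a) Fix any $\delta\in(0,1)$, and take $\beta=T^{-1/4}\sqrt{\log T}$ and $B=\lceil T^{1/4}\rceil$. Then $S_T=O(T^{3/4})$ and, with probability at least $1-\delta$,
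\[
\widehat R_T+S_T\le O(T^{3/4}\sqrt{\log T}).
\]

(b) Fix $0<s\le2/3$, and take $\delta=1/T$, $\beta=T^{-s/2}$ and $B=\lceil T^{1-s}\rceil$. If $s<2/3$, then
\[
S_T=O(T^s),\qquad R_T\le O(T^{1-s/2}).
\]
If $s=2/3$, then $\reg(T)\le O(T^{2/3}\log T)$.

The constants also depend on $\delta$ in (a) and on $s$ in (b).
\end{theorem}

By Proposition~\ref{tradeoff}, every pair of exponents in (b) is optimal. The choice $s=1/2$ keeps the reward bound in \eqref{claim}, and $s=1/3$ keeps the switching bound. We make no optimality claim for (a).

The improvement to $T^{2/3}\log T$ comes from the term $\sum_tI^t\Delta^t$ that joins the two levels. Replacing $I^t$ by its maximum, as in~\cite{hzx}, costs a factor of order $1/\beta$. Using its second moment costs only $1/\sqrt\beta$.

\section{Conclusion}
The stated guarantee for B-EXPUCB is false, and its bounds on expected regret and switching cost are incompatible for any algorithm. The algorithm itself is sound once it is retuned. It then achieves the claimed total regret with high probability, and the optimal exponents in expectation. The proof needs only a scalar inequality for path selection, the standard squared-regret bound for layer assignment, and elementary moment estimates.

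\appendix
\section*{Proof of Lemma 1}
\begin{proof}
For $0<u<1$ and real $y$,
\begin{align*}
\frac{1-u}{u}(e^{uy}-1)&=y-uy+(1-u)\sum_{k\ge2}\frac{u^{k-1}y^k}{k!}\\
&\le y+ue^{|y|}.
\end{align*}
If $y\in[0,1]$, the last term of the first line is at most $(1-u)y\sum_{k\ge2}u^{k-1}=uy$, so the bound improves to $y$.

Block $n$ changes only the score of $g_n$. By the sampling rule,
\[
(1-\beta)\frac{e^{\eta H_{n-1}(g_n)}}{W_{n-1}}=P_n(g_n)-\eta=\eta\,\frac{1-u_n}{u_n}.
\]
Hence $\log z\le z-1$ gives
\begin{align*}
(1-\beta)\log\frac{W_n}{W_{n-1}}&\le\eta\,\frac{1-u_n}{u_n}\big(e^{u_nY_n}-1\big)\\
&\le\eta\big(Y_n+u_ne^{|Y_n|}\big).
\end{align*}
Sum over $n$ and multiply by $B/\eta$. The lemma follows from $W_0=G$ and $\log W_N\ge\eta H_N(\gamma)=\frac\eta B\sum_tI^tr^t$.
\end{proof}

\section*{Proof of Lemma 2}
\begin{proof}
Put $z_t=\one\{g^t=\gamma\}a^t(\gamma)x^t$ and $h_t=\sum_{j\le t}\nu^jz_j$, and write $V_t=V^t_\gamma=\lambda I_d+\sum_{j\le t}z_jz_j^\top$. By \eqref{noise}, for each $v\in\mathbb R^d$,
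\[
\exp\Big(\langle v,h_t\rangle/\sigma-\tfrac12\sum_{j\le t}\langle v,z_j\rangle^2\Big)
\]
is a nonnegative supermartingale starting at $1$. So is its average over $v\sim\mathcal N(0,\lambda^{-1}I_d)$. Completing the square shows that this average equals
\[
\det(V_t/\lambda)^{-1/2}\exp\big(\|h_t\|^2_{V_t^{-1}}/(2\sigma^2)\big).
\]
By Ville's inequality, such a supermartingale ever exceeds $c$ with probability at most $1/c$. Take $c=\delta^{-d/2}$ and use $\det(V_t/\lambda)\le(1+t/\lambda)^d$. With probability at least $1-\delta^{d/2}$, we obtain $\|h_t\|_{V_t^{-1}}\le\alpha_t-\sqrt\lambda$ for all $t$.

On this event, the identity $\hat\theta^t_\gamma-\theta_\gamma=V_t^{-1}(h_t-\lambda\theta_\gamma)$ gives $\|\hat\theta^t_\gamma-\theta_\gamma\|_{V_t}\le\alpha_t\le\alpha_{t+1}$. So in group $\gamma$, the index \eqref{ucb} of each arm $x$ lies between $\langle\theta_\gamma,x\rangle$ and $\langle\theta_\gamma,x\rangle+2\alpha_t\|x\|_{V_{t-1}^{-1}}$. Comparing the indices of $x^t$ and $\xi^t_\gamma$ gives
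\[
\Delta^t\le2\alpha_Tw_t,\qquad w_t=\|z_t\|_{V_{t-1}^{-1}}\le1.
\]
Finally, $w_t^2\le2\log(1+w_t^2)=2\log(\det V_t/\det V_{t-1})$. Summing over $t$ yields
\[
\sum_t(\Delta^t)^2\le8\alpha_T^2\log\det(V_T/\lambda)\le K.\qedhere
\]
\end{proof}

\section*{Proof of Theorem 1}
\begin{proof}
The switching bounds follow from $S_T\le\tau N\le2\tau T/B$. For the reward regret, put
\[
J=\sum_t(I^t)^2,\quad M=\sum_t\big[m^t-I^t\big(m^t+a^t(\gamma)\nu^t\big)\big].
\]
When $g^t=\gamma$ we have $r^t+\Delta^t=m^t+a^t(\gamma)\nu^t$. Therefore
\[
\sum_tm^t=\sum_tI^tr^t+\sum_tI^t\Delta^t+M.
\]
Multiply by $1-\beta$. Apply Lemma~\ref{group} to the first sum on the right and Cauchy--Schwarz to the second. Since $m^t\le1$,
\begin{equation}\label{key}
\begin{split}
\widehat R_T\le{}&\beta T+\frac{B\log G}{\eta}+Z\\
&+\Big(J\sum_t(\Delta^t)^2\Big)^{1/2}+(1-\beta)M.
\end{split}
\end{equation}

We next bound the moments of $J$, $Z$ and $M$. Condition on the history before block $n$. For $t\in B_n$, the draw of $g_n$ gives
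\[
\E I^t=1,\quad\E(I^t)^2=\frac1{P_n(\gamma)}\le\frac1\eta,\quad\E u_n=G\eta=\beta.
\]
Now condition on $g_n$ as well. Applying \eqref{noise} round by round gives $\E e^{\pm Y_n}\le e^{1+\sigma^2/2}$. Also, $\sum_{t\in B_n}(m^t+a^t(\gamma)\nu^t)$ has mean $\sum_{t\in B_n}m^t$ and second moment at most $(1+\sigma^2)B^2$. As $I^t$ is constant on each block, the contributions of the blocks to $M$ are martingale differences, each of variance at most $(1+\sigma^2)B^2/\eta$. Summing over the blocks, we obtain
\begin{equation}\label{moments}
\begin{aligned}
\E J&\le T/\eta,&\E Z&\le4e^{1+\sigma^2/2}\beta T,\\
\E M&=0,&\E M^2&\le2(1+\sigma^2)BT/\eta.
\end{aligned}
\end{equation}
In both parts of the theorem, $K=O(\log^2T)$.

(a) By Lemma~\ref{arm} and $d\ge3$, except with probability $\delta^{3/2}$ the right side of \eqref{key} is at most the nonnegative variable
\[
X=\beta T+\frac{B\log G}{\eta}+Z+\sqrt{JK}+|M|.
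\]
By \eqref{moments} and the choice of $\beta$ and $B$,
\begin{align*}
\E X&=O\Big(\beta T+\frac B\beta+\sqrt{\frac T\beta}\log T+\sqrt{\frac{BT}\beta}\Big)\\
&=O(T^{3/4}\sqrt{\log T}).
\end{align*}
By Markov's inequality, $X\le\E X/(\delta-\delta^{3/2})$ except with probability $\delta-\delta^{3/2}$. A union bound proves (a).

(b) Since $\Delta^t\le2$ and $\delta=1/T$, Lemma~\ref{arm} gives $\E\sum_t(\Delta^t)^2\le K+4$. Take expectations in \eqref{key}. By Cauchy--Schwarz and \eqref{moments},
\begin{align*}
R_T&\le\beta T+\frac{B\log G}{\eta}+\E Z+\sqrt{\frac{(K+4)T}{\eta}}\\
&=O\big(T^{1-s/2}+T^{1/2+s/4}\log T\big).
\end{align*}
The first term dominates when $s<2/3$. When $s=2/3$, the bound is $O(T^{2/3}\log T)$ and $S_T=O(T^{2/3})$.
\end{proof}

\end{document}
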